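\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Ex}[theorem]{Example}
\newtheorem{Ass}[theorem]{Assumption}
\newcommand{\X}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\BB}{\mathrm{B}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Controllability with superlinear state-dependent delay]{Approximate controllability of non-instantaneous impulsive fractional evolution equations of order $1<\alpha<2$ with superlinear state-dependent delay of scalar type}
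\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Approximate controllability, state-dependent delay, non-instantaneous impulses, cosine family, blow-up}
\subjclass[2020]{93B05, 34K37, 34K43, 35R11}

\begin{abstract}
Approximate controllability of impulsive fractional equations with state-dependent delay is usually proved for a uniformly bounded nonlinearity, although the standard model terms are unbounded. We remove this restriction for delay terms of scalar type, that is, integrals of the past states against real measures depending continuously on the solution. The state space is any Banach space, the generator has compact resolvent, and the initial history has relatively compact range. For a generator of a bounded analytic $\alpha$-resolvent family and measures of bounded total variation, the nonlinear system inherits approximate controllability from its linear part. Suppose next that the operator generates a bounded cosine family and that the associated parabolic system is null controllable at cost $e^{C/t}$. Then the total variation may grow like $c\log^2r$ with the size $r$ of the solution, for small $c$, even though uncontrolled solutions may blow up. This covers the diffusion-wave equation on a smooth bounded domain, controlled from any nonempty open subset. If that subset is not dense, we give a counterexample for every large $c$. Thus the growth rate $r\log^2r$ is optimal up to the constant.
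\end{abstract}
\maketitle

\section{Introduction}

Evolution equations of order $1<\alpha<2$ in time describe media whose response lies between diffusion and wave propagation. Two further effects are often built into such models. One is an intervention that prescribes the state during a whole time interval, which is the non-instantaneous impulse of Hern\'andez and O'Regan \cite{HO}. The other is a delayed reaction whose lag is determined by the state. A basic question is whether a control can bring such a system arbitrarily close to any prescribed state.

The usual approach regularizes the controllability Gramian and applies a fixed point theorem (cf. \cite{Ma,RV,SA}). Arora, Mohan and Dabas \cite{AMD} carried it out for equations of order $1<\alpha<2$ with non-instantaneous impulses and state-dependent delay in reflexive Banach spaces. The regularized controls may become unbounded as the precision increases, and so the method needs a uniformly bounded nonlinearity. An alternative is a range condition as in Naito \cite{Na}, which asks the control to compensate arbitrary source terms. However, the model term in \cite{AMD,AMD2} is
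\begin{equation}\label{model}
\int_{-\infty}^t b(t-s)\,v\big(s-\beta(\|v(t)\|),\xi\big)\dd s .
\end{equation}
Although it is treated there as bounded, it is linear in the delayed history, and hence unbounded unless $b=0$. Thus the abstract theorems do not reach the equation that motivates them.

Much more is known for equations of integer order without delay. For the heat equation with a localized control, Fabre, Puel and Zuazua \cite{FPZ} treated globally Lipschitz pointwise nonlinearities. Fern\'andez-Cara and Zuazua \cite{FZ2} reached the growth $o(r\log^{3/2}r)$ and gave counterexamples of growth $r\log^qr$, $q>2$; see \cite{LB,P26} for progress in between. The rate $r\log^2r$ appears in the work of Zuazua \cite{Zu} on the one-dimensional wave equation. These superlinear results rest on observability inequalities, which in general fail in the presence of fractional derivatives or memory (cf. \cite{HP,LZ,SV}). For linear equations with memory of convolution type, approximate controllability was proved in \cite{BI,HP,Pa}. A state-dependent delay, once frozen, is not a convolution and has no regularity in time. Even smooth non-convolution kernels have received little attention, as observed in \cite{SV}.

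We consider the system of \cite{AMD},
\begin{equation}\label{sys}
\left\{\begin{aligned}
{}^C\mathrm{D}^\alpha_{0,t}x(t)&=\A x(t)+\BB u(t)+f(t,x_{\varrho(t,x_t)}), && t\in\textstyle\bigcup_{j=0}^p(s_j,\tau_{j+1}],\\
x(t)&=h_j(t,x(\tau_j^-)),\quad x'(t)=h_j'(t,x(\tau_j^-)), && t\in(\tau_j,s_j],\ 1\le j\le p,\\
x_0&=\psi,\quad x'(0)=\eta,
\end{aligned}\right.
\end{equation}
where
\begin{itemize}
\item ${}^C\mathrm{D}^\alpha_{0,t}$ denotes Caputo differentiation, $1<\alpha<2$, and $x_t(s)=x(t+s)$ for $s\le0$,
\item $\X$ and $\UU$ are Banach spaces, $\A$ is a closed operator in $\X$, and $\BB\in\mathcal L(\UU;\X)$,
\item $0=s_0<\tau_1\le s_1<\dots<\tau_p\le s_p<\tau_{p+1}=T$ and $J=[0,T]$.
\end{itemize}
We assume that the nonlinearity has the form
\begin{equation}\label{form}
f(t,x_{\varrho(t,x_t)})=\int_{(-\infty,t]}x(s)\,\nu_x(t,\mathrm{d}s)+g_x(t).
\end{equation}
Here $\nu_x(t,\cdot)$ is a real measure, of total variation at most $m(r)$ when $x$ has size $r$. We say that this first term is of \emph{scalar type}; \eqref{model} is an example. The term $g_x$ needs no structure, but must be bounded in terms of the solution up to a fixed time before $t$. We also assume that $\A$ has compact resolvent, that $\psi$ has relatively compact range, and that $\nu_x$ and $g_x$ depend continuously on $x$ (see Assumption \ref{assH}). Our results are the following.
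\begin{enumerate}
\item Let $\A$ generate a bounded analytic $\alpha$-resolvent family and let $m$ be bounded. If the linear part is approximately controllable, then so is \eqref{sys}. The converse holds when $g$ and the impulses are bounded (Theorem \ref{thmA}).
\item Let $\A$ generate a bounded cosine family, and let $y'=\A y+\BB u$ be null controllable in time $t\le1$ at cost $e^{C/t}$. There is $c_*>0$ such that \eqref{sys} is approximately controllable whenever $\liminf_{r\to\infty}m(r)/\log^2r<c_*$ (Theorem \ref{thmB}). This is our main result. Free solutions may blow up when $m(r)\sim\log^qr$ with $q>\alpha$, and the control then prevents the blow-up.
\item For the Dirichlet Laplacian and a control region that is not dense, the second statement is false if $c_*$ is replaced by a large constant (Theorem \ref{thmC}).
\end{enumerate}
We know of no earlier global approximate controllability theorem that allows superlinear growth for a time-fractional equation with a localized control. The first result also answers, for analytic families, the question on $\alpha$-resolvent families raised at the end of \cite{AMD}. Pointwise terms such as $v(t,\xi)\log^q(e+|v(t,\xi)|)$ are not of scalar type, so our results do not contain those of \cite{FPZ,FZ2,LB,P26}.

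The proof rests on one observation. After the delay is frozen, $(\mu-\A)^{-1}\BB y(t)$ is a controlled trajectory whenever $y$ solves the same delay equation with the number $\mu$ in place of $\A$. For large $\mu$ on a suitable ray in the left half-plane, that equation is stable whatever the delay, and this keeps the state bounded. For large $\mu>0$ it has solutions growing like $\exp(ct\mu^{1/\alpha})$, which start almost at rest and end at a prescribed value. In the setting of the main result, building a state from these trajectories costs $\exp(C|\mu|^{1/2})$, and the growth wins because $\alpha<2$. The passage from a cost estimate to a logarithmic growth condition follows \cite{FZ2,Zu}, and the separation of low and high frequencies is in the spirit of \cite{LR}.

Section \ref{pre} collects the solution operators and the assumptions. Section \ref{lin} treats the linear problem with a frozen delay, and Section \ref{non} the impulsive system. Section \ref{opt} shows that the growth condition is optimal, and Section \ref{app} contains examples, including \eqref{model}.

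\section{Preliminaries}\label{pre}

We write $(k*F)(t)=\int_0^tk(t-s)F(s)\dd s$ and $I^\beta F=\frac{t^{\beta-1}}{\Gamma(\beta)}*F$. The supremum norm in time is $\|\cdot\|_\infty$, and $\R(\mu)=(\mu-\A)^{-1}$. Real spaces are complexified whenever complex numbers occur.

\subsection{The solution operators}
\begin{Ass}
We use one of the following conditions.
\begin{itemize}
\item[(R1)] The operator $\A$ is densely defined and has compact resolvent. For some $\theta\in(\alpha\pi/2,\pi)$ and $M\ge1$, we have $\|\mu\R(\mu)\|\le M$ on $\Sigma=\{\mu\neq0:|\arg\mu|<\theta\}$.
\item[(R2)] The operator $\A$ has compact resolvent and generates a uniformly bounded, strongly continuous cosine family $\{\mathrm C(s):s\in\mathbb R\}$.
\end{itemize}
\end{Ass}
The estimate in (R1) describes the generators of bounded analytic $\alpha$-resolvent families \cite{Ba}. Condition (R2) is the setting of \cite{AMD}. It implies (R1) for every $\theta<\pi$, since $\R(\mu)=\mu^{-1/2}\int_0^\infty e^{-s\sqrt\mu}\,\mathrm C(s)\dd s$. From now on (R1) is in force, and we fix angles
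\[
\alpha\pi/2<\theta_0<\theta_1<\theta .
\]
If $H$ is a closed operator with $\|\mu(\mu-H)^{-1}\|\le N$ for $|\arg\mu|\le\theta_0$, we set
\[
\K_H(t)=\frac1{2\pi i}\int_{\Gamma_t}e^{zt}(z^\alpha-H)^{-1}\dd z,\qquad t>0,
\]
where $\Gamma_t$ is the boundary of $\{|\arg z|<\theta_0/\alpha,\ |z|>1/t\}$, oriented upwards. Then $\K_H$ is norm continuous, its Laplace transform is $(z^\alpha-H)^{-1}$, and
\begin{equation}\label{Kb}
\|\K_H(t)\|\le CNt^{\alpha-1}.
\end{equation}
We put $\K=\K_\A$. Inserting the factor $z^{\alpha-1}$ in the integral for $\K$ gives the $\alpha$-resolvent family $\mathcal C(t)$, which is strongly continuous on $[0,\infty)$ with $\mathcal C(0)=\Id$. Let $\mathcal T(t)=\int_0^t\mathcal C(s)\dd s$. Under (R2), Laplace transforms show that $\mathcal C,\mathcal T,\K$ are the operators $\mathcal C_\gamma,\mathcal T_\gamma,t^{\gamma-1}\mathcal S_\gamma$ of \cite{AMD}, where $\gamma=\alpha/2$. For $\mu\in\mathbb C$, the Mittag-Leffler kernel $k_\mu(t)=t^{\alpha-1}E_{\alpha,\alpha}(\mu t^\alpha)$ has Laplace transform $(z^\alpha-\mu)^{-1}$.

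\begin{lem}\label{cpt}
For $\phi\in \mathrm L^1(0,\ell)$, the set $\{\K*F:\|F(t)\|\le\phi(t)\text{ a.e.}\}$ is relatively compact in $\mathrm C([0,\ell];\X)$.
\end{lem}
\begin{proof}
Extended by zero to $t\le0$, the kernel $\K$ is uniformly norm continuous on $[-\ell,\ell]$. This gives equicontinuity. It also shows that $\K$ is a uniform limit of step functions whose values are compact operators. Hence $F\mapsto(\K*F)(t)$ is compact from $\mathrm L^1(0,\ell;\X)$ to $\X$, and the Arzel\`a--Ascoli theorem applies.
\end{proof}

\begin{lem}\label{L1}
Let $\Lambda>0$, and suppose that $\|(\mu-H)^{-1}\|\le N/(|\mu|+\Lambda)$ for $\mu=0$ and for $|\arg\mu|\le\theta_0$. Then $\int_0^\infty\|\K_H(t)\|\dd t\le C/\Lambda$, where $C$ depends only on $N,\alpha,\theta_0$.
\end{lem}
\begin{proof}
We have $\int_{\Gamma_t}e^{zt}\dd z=0$ and $\|(z^\alpha-H)^{-1}-(-H)^{-1}\|\le N^2|z|^\alpha\Lambda^{-2}$. Therefore $\|\K_H(t)\|\le C\Lambda^{-2}t^{-\alpha-1}$. Use this bound for $t\ge\Lambda^{-1/\alpha}$ and \eqref{Kb} for smaller $t$.
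\end{proof}

The next statement is the two-constants theorem, applied in $\Sigma\setminus S$ (see \cite[Section 4.3]{Ra}). The vector-valued case follows by composing with linear functionals.
\begin{lem}\label{two}
Let $S\subset\Sigma$ be a nondegenerate compact segment and let $E\subset\Sigma$ be compact. There is $\delta\in(0,1)$ such that $\sup_E\|G\|\le(\sup_S\|G\|)^\delta$ for every holomorphic function $G$ on $\Sigma$ with values in the closed unit ball of a Banach space.
\end{lem}

\subsection{Functions of a cosine generator}
Assume (R2). We use the classical calculus based on the wave equation (cf. \cite{CGT} and \cite[Section 3.14]{ABHN}). Every even $\varphi\in \mathrm H^1(\mathbb R)$ can be written as $\varphi(\xi)=\int_{\mathbb R}\check\varphi(s)\cos(s\xi)\dd s$, with $\check\varphi$ even and $\|\check\varphi\|_{\mathrm L^1}\le C\|\varphi\|_{\mathrm H^1}$. For $\Lambda>0$ we put
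\begin{equation}\label{calc}
\mathrm{Op}_\Lambda(\varphi)=\int_{\mathbb R}\check\varphi(s)\,\mathrm C(s/\sqrt\Lambda)\dd s,\qquad\text{so that}\quad\|\mathrm{Op}_\Lambda(\varphi)\|\le C\|\varphi\|_{\mathrm H^1}.
\end{equation}
The cosine functional equation gives $\mathrm{Op}_\Lambda(\varphi_1\varphi_2)=\mathrm{Op}_\Lambda(\varphi_1)\mathrm{Op}_\Lambda(\varphi_2)$. The symbols $(\mu+\Lambda\xi^2)^{-1}$ and $e^{-t\Lambda\xi^2}$ give $\R(\mu)$ and the analytic semigroup $e^{t\A}$. By dominated convergence, $\mathrm{Op}_\Lambda(\varphi)\to\varphi(0)\Id$ strongly as $\Lambda\to\infty$.

\subsection{Mild solution and assumptions}
Fix $\psi:(-\infty,0]\to\X$ and $\eta\in\X$. Let $\mathcal Z$ consist of the functions $x:(-\infty,T]\to\X$ that equal $\psi$ on $(-\infty,0]$, are continuous on $[0,\tau_1]$ and on each $(\tau_j,\tau_{j+1}]$, and have right limits at the points $\tau_j$. For $x\in\mathcal Z$, put
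\[
\|x\|_t=\sup\{\|x(s)\|:0\le s\le\max(t,0)\},\qquad \mathcal F[x](t)=f(t,x_{\varrho(t,x_t)}).
\]
Only the map $\mathcal F$ enters the proofs, so we need no phase space axioms. We use the notion of solution of \cite{AMD}.

\begin{Def}
Let $u\in\mathrm L^2(J;\UU)$. A function $x\in\mathcal Z$ is a \emph{mild solution} of \eqref{sys} if $x(t)=h_j(t,x(\tau_j))$ on $(\tau_j,s_j]$ for $1\le j\le p$ and, with $G=\BB u+\mathcal F[x]$,
\begin{equation}\label{mild}
x(t)=\mathcal C(t-s_j)y_j+\mathcal T(t-s_j)y_j'-(\K*G)(s_j)+(\K*G)(t),\qquad t\in(s_j,\tau_{j+1}],
\end{equation}
for $0\le j\le p$. Here $y_0=\psi(0)$, $y_0'=\eta$, and $y_j=h_j(s_j,x(\tau_j))$, $y_j'=h_j'(s_j,x(\tau_j))$ for $j\ge1$. The system is \emph{approximately controllable} on $J$ if, for all $x_T\in\X$ and $\varepsilon>0$, there are a control and a corresponding mild solution on $J$ with $\|x(T)-x_T\|<\varepsilon$.
\end{Def}

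\begin{Ass}\label{assH}
The following conditions will be used.
\begin{itemize}
\item[(H0)] The closed linear span $\mathbb Y$ of $\{\R(\mu)\BB v:\mu>0,\ v\in\UU\}$ equals $\X$.
\item[(H1)] The history $\psi$ is Borel measurable and has relatively compact range. The value $\mathcal F[x](t)$ depends only on $x|_{(-\infty,t]}$ and has the form \eqref{form}. Here $\nu_x(t,\cdot)$ is a real Borel measure on $(-\infty,t]$, the map $t\mapsto\nu_x(t,E)$ is measurable for each Borel set $E$, and $g_x$ is strongly measurable. Moreover:
\begin{itemize}
\item[(i)] the total variation of $\nu_x(t,\cdot)$ is at most $m(\|x\|_t)$, with $m:[0,\infty)\to[0,\infty)$ nondecreasing;
\item[(ii)] $\|g_x(t)\|\le\phi(t)\Theta(\|x\|_{t-\sigma})$, with $\phi\in\mathrm L^1(J)$, $\sigma>0$ and $\Theta:[0,\infty)\to[0,\infty)$ nondecreasing;
\item[(iii)] if $x^n\to x$ uniformly in $\mathcal Z$ and $y\in\mathcal Z$, then for a.e. $t\in J$ we have $g_{x^n}(t)\to g_x(t)$ and $\int y(s)\,\nu_{x^n}(t,\mathrm ds)\to\int y(s)\,\nu_x(t,\mathrm ds)$.
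\end{itemize}
\item[(H2)] For each $y\in\X$, the functions $h_j(\cdot,y)$ are continuously differentiable.
\item[(H3)] There is $c_0>0$ such that, for all $t\in(0,1]$ and $y\in\X$, some $v\in\mathrm L^1(0,t;\UU)$ satisfies
\[
e^{t\A}y=\int_0^te^{s\A}\BB v(s)\dd s,\qquad\|v\|_{\mathrm L^1}\le e^{c_0/t}\|y\|.
\]
\end{itemize}
\end{Ass}

\begin{rem}\label{remH}
Condition (H0) is the resolvent form of Fattorini's criterion \cite{Fa}. By analyticity and the resolvent identity, for every $\mu\in\Sigma$ the space $\mathbb Y$ contains $\R(\mu)\BB\UU$ and is invariant under $\R(\mu)$. Consequently
\begin{equation}\label{inv}
\K(t)\BB\UU\subset\mathbb Y,\qquad\K(t)\mathbb Y\subset\mathbb Y .
\end{equation}
So approximate controllability of ${}^C\mathrm D^\alpha_{0,t}x=\A x+\BB u$ implies (H0), and Theorem \ref{linA} gives the converse. Condition (H3) is null controllability of the first order system, without delay, at cost $e^{c_0/t}$. A uniformly bounded nonlinearity corresponds to $\nu_x=0$ and $\Theta=1$; when $\nu_x=0$, the condition on $\psi$ is not needed. No bound, compactness or continuity in $y$ is imposed on the impulses.
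\end{rem}

\section{Linear control problem with a frozen delay}\label{lin}

Fix $\ell>0$. Let $\mathcal V(L)$ be the set of operators
\[
(Vy)(t)=\int_{[0,t]}y(s)\,\nu(t,\mathrm ds),\qquad0\le t\le\ell,
\]
where the real measures $\nu(t,\cdot)$ depend measurably on $t$ and have total variation at most $L$. Such an operator acts on continuous functions with values in any Banach space. It commutes with bounded linear operators, and $\|(Vy)(t)\|\le L\max_{s\le t}\|y(s)\|$. Linear Volterra equations containing $V$ are therefore uniquely solvable by iteration, and Gronwall's inequality applies to them.

Given $V$, we call $(x,u,F)\in\mathrm C([0,\ell];\X)\times\mathrm C([0,\ell];\UU)\times\mathrm L^\infty(0,\ell;\X)$ \emph{admissible} if
\begin{equation}\label{adm}
x=\K*(Vx+\BB u+F).
\end{equation}
Admissible triples form a closed linear space. In this section the spaces are complex. Since $V$ is real, Theorems \ref{linA} and \ref{linB} follow for real spaces by taking real parts.

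For $\Lambda>0$, consider the segments $S^+_\Lambda=[\Lambda,2\Lambda]$ and $S^-_\Lambda=e^{i\theta_1}[\Lambda,2\Lambda]$, and the absolutely convex sets of finite sums
\[
\W^\pm_\Lambda=\Big\{\sum_i\mu_i\R(\mu_i)\BB v_i:\ \mu_i\in S_\Lambda^\pm,\ \sum_i\|v_i\|\le1\Big\}.
\]
For a unit vector $x^*\in\X^*$, the function $G_{x^*}(\mu)=\BB^*(\mu\R(\mu))^*x^*$ is holomorphic on $\Sigma$ and bounded by $M_1=\max(1,M\|\BB\|)$. The support function of $\W_\Lambda^\pm$ is $[x^*]_\Lambda^\pm=\sup_{S_\Lambda^\pm}\|G_{x^*}\|$. By the Hahn--Banach theorem,
\begin{equation}\label{HB}
|\langle y,x^*\rangle|\le a[x^*]^\pm_\Lambda+\varepsilon\ \text{ for all unit }x^*\quad\Longrightarrow\quad\dist(y,a\W_\Lambda^\pm)\le\varepsilon .
\end{equation}
For compact $E\subset\Sigma$, Lemma \ref{two} applied to $G_{x^*}(\Lambda\,\cdot)/M_1$ gives $\delta\in(0,1)$, independent of $\Lambda$ and $x^*$, such that for either sign
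\begin{equation}\label{prop}
\sup_{\mu\in\Lambda E}\|G_{x^*}(\mu)\|\le M_1\big([x^*]_\Lambda^\pm\big)^\delta .
\end{equation}

\begin{lem}\label{lift}
Let $\mu\in\Sigma$ and $q\in\mathrm L^\infty(0,\ell;\UU)$, and let $y\in\mathrm C([0,\ell];\UU)$ solve $y=k_\mu*(Vy+q)$. Then $(\mu\R(\mu)\BB y,\ \mu y,\ \mu\R(\mu)\BB q)$ is admissible.
\end{lem}
\begin{proof}
Laplace transforms and the resolvent identity give $k_\mu\R(\mu)=\K\R(\mu)+\K*k_\mu$. Convolve this identity with $\mu\BB(Vy+q)$, and commute $V$ with $\mu\R(\mu)\BB$.
\end{proof}

The next lemma reaches every point of $\W^+_\Lambda$, at the price of a very small source.

\begin{lem}\label{grow}
Let $\Lambda$ be large, depending only on $\alpha$ and $\ell$. For all $V\in\mathcal V(\Lambda/2)$ and $\zeta\in\W_\Lambda^+$, there is an admissible triple with
\[
x(\ell)=\zeta,\qquad\|x\|_\infty\le M_1,\qquad\|u\|_\infty\le2\Lambda,\qquad\|F\|_\infty\le M_1e^{-\ell\Lambda^{1/\alpha}/3}.
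\]
\end{lem}
\begin{proof}
By linearity we may assume that $\zeta=\mu\R(\mu)\BB v$ with $\mu\in S^+_\Lambda$ and $\|v\|=1$. Let $Y$ be the real continuous solution of
\[
Y=I^\alpha Z,\qquad Z=\mu Y+VY+1.
\]
Equivalently, $Y=k_\mu*(VY+1)$. We claim that $Y$ is nondecreasing. Let $[0,t_0]$, with $t_0\ge0$, be the largest initial interval on which this holds. The continuous function
\[
\mu Y(t)-\tfrac\Lambda2\max_{s\le t}|Y(s)|+1
\]
is a lower bound for $Z(t)$. It is at least $1$ on $[0,t_0]$, since $Y(0)=0$. If $t_0<\ell$, then $Z\ge0$ on a longer initial interval, and $Y=I^1(I^{\alpha-1}Z)$ is nondecreasing there. Hence $t_0=\ell$.

It follows that $Y\ge I^\alpha(\frac\Lambda2Y+1)$. Iterating and using $E_\alpha(s)\sim\alpha^{-1}\exp(s^{1/\alpha})$ as $s\to\infty$, we obtain for large $\Lambda$
\[
Y(\ell)\ge\tfrac2\Lambda\big(E_\alpha(\Lambda\ell^\alpha/2)-1\big)\ge e^{\ell\Lambda^{1/\alpha}/3}.
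\]
Now apply Lemma \ref{lift} with $y=vY/Y(\ell)$ and $q=v/Y(\ell)$.
\end{proof}

\begin{theorem}\label{linA}
Assume (R1) and (H0). Let $L,\varepsilon>0$ and let $\mathcal Y\subset\X$ be compact. There is $r_0$ such that, for all $V\in\mathcal V(L)$ and $\zeta\in\mathcal Y$, some admissible triple $(x,u,0)$ satisfies $\|x(\ell)-\zeta\|<\varepsilon$ and $\|x\|_\infty+\|u\|_\infty\le r_0$.
\end{theorem}
\begin{proof}
Put $a_\Lambda=e^{\ell\Lambda^{1/\alpha}/6}$. We claim that, for all large $\Lambda$,
\begin{equation}\label{cl}
|\langle\zeta,x^*\rangle|\le a_\Lambda[x^*]^+_\Lambda+\varepsilon/3\qquad(\zeta\in\mathcal Y,\ \|x^*\|=1).
\end{equation}
Otherwise there are $\Lambda_n\to\infty$, $\zeta_n\in\mathcal Y$ and unit vectors $x_n^*$ with $|\langle\zeta_n,x_n^*\rangle|>\varepsilon/3$ and $[x_n^*]^+_{\Lambda_n}\le C/a_{\Lambda_n}$. By \eqref{prop}, $\|G_{x_n^*}\|\le Ca_{\Lambda_n}^{-\delta}$ on the arc $|\mu|=\Lambda_n$, $|\arg\mu|\le\theta_1$. Let $\kappa=\pi/(2\theta_1)$, so that $\kappa<1/\alpha$. The function
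\[
G_{x_n^*}(\mu)\exp\big(\delta(\mu/\Lambda_n)^\kappa\log a_{\Lambda_n}\big)
\]
is bounded on the sector $0<|\mu|\le\Lambda_n$, $|\arg\mu|\le\theta_1$. Its norm is at most $C$ on the arc, and also on the two radii, where $\mu^\kappa$ is imaginary. The maximum principle gives, for each fixed $\mu>0$,
\[
\|G_{x_n^*}(\mu)\|\le C\exp\big(-\tfrac{\delta\ell}6\mu^\kappa\Lambda_n^{1/\alpha-\kappa}\big)\to0 .
\]
By (H0), $x_n^*\to0$ on a dense subset of $\X$, and hence uniformly on $\mathcal Y$. This contradiction proves \eqref{cl}.

By \eqref{HB}, each $\zeta\in\mathcal Y$ lies within $\varepsilon/2$ of some $\zeta'\in a_\Lambda\W^+_\Lambda$. For $\Lambda\ge2L$, Lemma \ref{grow} gives an admissible triple $(x,u,F)$ with $x(\ell)=\zeta'$, $\|F\|_\infty\le M_1/a_\Lambda$ and $\|x\|_\infty+\|u\|_\infty\le(M_1+2\Lambda)a_\Lambda$. Subtract from it the admissible triple $(\hat x,0,F)$. By Gronwall's inequality, $\|\hat x\|_\infty\le C_{L,\ell}/a_\Lambda$. It remains to fix $\Lambda$ so large that this is less than $\varepsilon/2$.
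\end{proof}

For superlinear terms we must know how the bounds depend on $L$. Gronwall's inequality is too crude for this, since free solutions can grow like $\exp(\ell L^{1/\alpha})$. We shall keep the whole controlled trajectory below $\exp(C\sqrt L)$.

For the rest of this section, assume (R2) and (H3). The constants $C$ depend only on $\alpha,\A,\BB$, whereas the meaning of ``large $\Lambda$'' may also depend on $\ell$. Fix a real even $\chi\in\mathrm C_c^\infty(-2,2)$ with $\chi=1$ on $[-1,1]$, and put $P_\Lambda=\mathrm{Op}_\Lambda(\chi)$. Then $\|P_\Lambda\|\le C$ and $P_\Lambda\to\Id$ strongly.

\begin{lem}\label{freq}
The following hold for large $\Lambda$.
\begin{itemize}
\item[(i)] The range of $\Id-P_\Lambda$ lies in a closed subspace $\X_\Lambda$, invariant under $\K(t)$, such that $\int_0^\infty\|\K(t)|_{\X_\Lambda}\|\dd t\le C/\Lambda$. Also, $\int_0^\infty|k_\mu(t)|\dd t\le C/\Lambda$ for $\mu\in S^-_\Lambda$.
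\item[(ii)] If $\|y\|\le1$, then $\dist(P_\Lambda y,e^{C\sqrt\Lambda}\W_\Lambda^\pm)<1/\Lambda$ for either sign.
\item[(iii)] For each $a>0$ there is $a'>0$, independent of $\Lambda$ and $\ell$, such that every $y\in e^{a\sqrt\Lambda}\W^-_\Lambda$ satisfies $\dist(y,e^{a'\sqrt\Lambda}\W_\Lambda^+)<1/\Lambda$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Let $P'=\mathrm{Op}_\Lambda(\chi(2\xi))$ and $\X_\Lambda=\ker P'$. This space is invariant under $\R(\mu)$, and it contains the range of $\Id-P_\Lambda$ because $P'P_\Lambda=P'$. The operator $W=\Lambda^{-1}\mathrm{Op}_\Lambda\big((1-\chi(2\xi))/\xi^2\big)$ has norm at most $C/\Lambda$. Comparing symbols, we find
\[
\R(\mu)(\Id-P')=W-\mu\R(\mu)W .
\]
Together with (R1), this gives $\|\R(\mu)|_{\X_\Lambda}\|\le C/(|\mu|+\Lambda)$ on $\Sigma$. The bound is uniform as $\mu\to0$, so $0$ belongs to the resolvent set of the part of $\A$ in $\X_\Lambda$. Lemma \ref{L1} applies to this part. Since $\theta_0<\theta_1<\pi$, it also applies to the scalar $H=\mu\in S^-_\Lambda$.

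(ii) Put $t=\Lambda^{-1/2}$ and $Q=\mathrm{Op}_\Lambda(\chi(\xi)e^{2\sqrt\Lambda\xi^2})$. Then $P_\Lambda=e^{2t\A}Q$, and $\|Q\|\le Ce^{9\sqrt\Lambda}$ by \eqref{calc}. Applying (H3) to $Qy$, we get
\[
P_\Lambda y=\int_0^te^{(t+s)\A}\BB v(s)\dd s,\qquad\|v\|_{\mathrm L^1}\le Ce^{(c_0+9)\sqrt\Lambda}.
\]
Let $r=(c_0+10)/|\cos\theta_1|$, and let $\Gamma$ be the boundary of $\{|\arg\mu|<\theta_1,\ |\mu|>r\Lambda\}$. For a unit vector $x^*$ and $t\le s\le2t$,
\[
\BB^*(e^{s\A})^*x^*=\frac1{2\pi i}\int_\Gamma e^{s\mu}G_{x^*}(\mu)\frac{\mathrm d\mu}\mu .
\]
As $\theta_1>\pi/2$, the two rays contribute at most $M_1e^{-(c_0+10)\sqrt\Lambda}$. By \eqref{prop}, the arc contributes at most $M_1e^{2r\sqrt\Lambda}([x^*]^\pm_\Lambda)^\delta$. Hence, for some constant $a$,
\begin{equation}\label{int}
|\langle P_\Lambda y,x^*\rangle|\le e^{a\sqrt\Lambda}\big([x^*]_\Lambda^\pm\big)^\delta+Ce^{-\sqrt\Lambda}.
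\end{equation}
We use the inequality $s^\delta\le\varepsilon+\varepsilon^{1-1/\delta}s$ with $\varepsilon=e^{-(a+1)\sqrt\Lambda}$. It bounds the right-hand side by $e^{(a+1)\sqrt\Lambda/\delta}[x^*]^\pm_\Lambda+(C+1)e^{-\sqrt\Lambda}$. Now (ii) follows from \eqref{HB}.

(iii) By \eqref{prop}, $|\langle y,x^*\rangle|\le e^{a\sqrt\Lambda}[x^*]^-_\Lambda\le M_1e^{a\sqrt\Lambda}([x^*]^+_\Lambda)^\delta$. We conclude as after \eqref{int}.
\end{proof}

\begin{theorem}\label{linB}
Assume (R2) and (H3). There are $C_1,C_2\ge2$, depending only on $\alpha,\A,\BB$, such that the following holds for large $\Lambda$. Let $V\in\mathcal V(\Lambda/C_1)$, $F\in\mathrm L^\infty(0,\ell;\X)$ and $\zeta\in\X$, and put $N=\|\zeta\|+\|F\|_\infty/\Lambda$. Then there is an admissible triple $(x,u,F)$ with
\begin{equation}\label{cost}
\|x\|_\infty+\|u\|_\infty\le e^{C_2\sqrt\Lambda}N,\qquad\|x(\ell)-P_\Lambda\zeta\|\le\frac{C_2}\Lambda\big(\|(\Id-P_\Lambda)F\|_\infty+N\big).
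\end{equation}
\end{theorem}
\begin{proof}
Choose $C_1\ge2$ at least twice the constant in Lemma \ref{freq}(i). Then $x\mapsto\K*Vx$ on $\mathrm C([0,\ell];\X_\Lambda)$ has norm at most $1/2$. The same holds for $y\mapsto k_\mu*Vy$ on $\mathrm C([0,\ell];\UU)$ when $\mu\in S^-_\Lambda$. In the first three steps we assume that $N=1$.

\smallskip\noindent\textbf{Step (1):} \emph{High frequencies.} A Neumann series in $\mathrm C([0,\ell];\X_\Lambda)$ gives an admissible triple $(x_1,0,(\Id-P_\Lambda)F)$ with $\|x_1\|_\infty\le C\Lambda^{-1}\|(\Id-P_\Lambda)F\|_\infty$.

\smallskip\noindent\textbf{Step (2):} \emph{Low frequencies.} Choose a countably valued measurable $F_0$ with $\|F-F_0\|_\infty\le1$ and $\|F_0\|_\infty\le\Lambda$. By Lemma \ref{freq}(ii), each value of $P_\Lambda F_0$ is within distance $1$ of an element of $n\W^-_\Lambda$, where $n=\lceil\Lambda e^{C\sqrt\Lambda}\rceil$.

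Divide $S_\Lambda^-$ into $n$ equal pieces with midpoints $\mu_1,\dots,\mu_n$. The map $\mu\mapsto\mu\R(\mu)$ has Lipschitz constant at most $C/\Lambda$ on $S^-_\Lambda$. Thus moving each $\mu$ to the nearest midpoint changes an element of $n\W^-_\Lambda$ by at most $C$. Doing so for each value of $F_0$, we obtain measurable functions $q_i$ with
\[
P_\Lambda F=\sum_{i=1}^n\mu_i\R(\mu_i)\BB q_i+F_2,\qquad\|q_i\|_\infty\le n,\qquad\|F_2\|_\infty\le C .
\]
The solutions of $y_i=k_{\mu_i}*(Vy_i+q_i)$ satisfy $\|y_i\|_\infty\le Cn/\Lambda$. Summing the triples of Lemma \ref{lift}, we get an admissible triple $(x_2,u_2,P_\Lambda F-F_2)$ with
\[
\|x_2\|_\infty+\|u_2\|_\infty\le e^{C\sqrt\Lambda},\qquad x_2(\ell)\in e^{C\sqrt\Lambda}\W_\Lambda^- .
\]

\smallskip\noindent\textbf{Step (3):} \emph{The final value.} By Lemma \ref{freq}(ii) and (iii), some $\zeta'\in e^{C\sqrt\Lambda}\W^+_\Lambda$ lies within $2/\Lambda$ of $P_\Lambda\zeta-x_2(\ell)$. Lemma \ref{grow} gives an admissible triple $(x_3,u_3,F_3)$ with $x_3(\ell)=\zeta'$ and
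\[
\|x_3\|_\infty+\|u_3\|_\infty\le e^{C\sqrt\Lambda},\qquad\|F_3\|_\infty\le M_1\exp\big(C\sqrt\Lambda-\ell\Lambda^{1/\alpha}/3\big).
\]
Since $\alpha<2$, the last bound is at most $1$ for large $\Lambda$. The sum of the three triples satisfies \eqref{cost} with some constant. Its source is $F-F'$, where $F'=F_2-F_3$ and $\|F'\|_\infty\le C$.

\smallskip\noindent\textbf{Step (4):} \emph{Removal of the remainder.} By homogeneity, the construction applies to data of any size $N$. It leaves the data $(F',0)$, of size $N_1=\|F'\|_\infty/\Lambda\le CN/\Lambda$. Apply it to these data and repeat. The successive sizes satisfy $N_k\le(C/\Lambda)^kN$, so $\sum_{k\ge1}N_k\le2CN/\Lambda$ for large $\Lambda$. The state and control of the $k$th correction are bounded by $e^{C\sqrt\Lambda}N_k$, and its final value is bounded by $CN_k$. Hence the series of triples converges to an admissible triple with source $F$, and \eqref{cost} holds.
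\end{proof}

\section{Approximate controllability of the impulsive system}\label{non}

We can now state the two controllability theorems.

\begin{theorem}\label{thmA}
Assume (R1), (H1) and (H2), with $m$ bounded. If (H0) holds, then \eqref{sys} is approximately controllable on $J$. Conversely, if $\Theta$, $h_j$ and $h_j'$ are bounded and \eqref{sys} is approximately controllable, then (H0) holds.
\end{theorem}

\begin{theorem}\label{thmB}
Assume (R2) and (H3). There is $c_*>0$, depending only on $\alpha,\A,\BB$, such that \eqref{sys} is approximately controllable on $J$ whenever (H1) and (H2) hold and
\begin{equation}\label{growth}
\liminf_{r\to\infty}\frac{m(r)}{\log^2r}<c_* .
\end{equation}
\end{theorem}

We take $c_*=(4C_1C_2^2)^{-1}$. Both theorems rest on the following continuation lemma.

\begin{lem}\label{step}
Assume (H1) and (H2). Suppose either that (R1) and (H0) hold with $m$ bounded, or that (R2), (H3) and \eqref{growth} hold. Let $s_j\le a<b\le\tau_{j+1}$ with $b-a\le\sigma$, and let a bounded control and a mild solution $x$ be given up to time $a$. Then, for all $\zeta\in\X$ and $\varepsilon>0$, they extend to a bounded control and a mild solution up to time $b$ with $\|x(b)-\zeta\|<\varepsilon$.
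\end{lem}
\begin{proof}
On $(a,b]$, equation \eqref{mild} reads
\[
x(t)=z(t)+\int_a^t\K(t-s)\big[\BB u(s)+\mathcal F[x](s)\big]\dd s,
\]
where $z\in\mathrm C([a,b];\X)$ is determined by the past. We have $z(a)=x(a)$, except possibly when $a=\tau_j=s_j$. For $w\in\mathrm C([a,b];\X)$ with $w(a)=z(a)$, let $\tilde w\in\mathcal Z$ equal $x$ on $(-\infty,a]$, $w$ on $(a,b]$, and $w(b)$ afterwards. For $r\ge\|x\|_a+\|z\|_\infty$, let $\mathcal E_r$ be the closed convex set of such $w$ with $\|w\|_\infty\le r$.

\smallskip\noindent\textbf{Step (1):} \emph{Freezing the delay.} For $w\in\mathcal E_r$, put $z_w(t)=z(t)+\int_a^t\K(t-s)g_{\tilde w}(s)\dd s$. Since $b-a\le\sigma$, we have $\|g_{\tilde w}\|\le\phi\,\Theta(\|x\|_a)$ on $[a,b]$. By Lemma \ref{cpt}, all the $z_w$ lie in a compact subset of $\mathrm C([a,b];\X)$ that is independent of $r$.

For $u\in\mathrm C([a,b];\UU)$, let $y=\Phi(w,u)$ solve the linear equation
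\begin{equation}\label{frozen}
y(t)=z_w(t)+\int_a^t\K(t-s)\Big[\BB u(s)+\int\tilde y(s')\,\nu_{\tilde w}(s,\mathrm ds')\Big]\dd s .
\end{equation}
We identify $[a,b]$ with $[0,\ell]$. The restrictions of the measures $\nu_{\tilde w}(s,\cdot)$ to $(a,s]$ define an operator $V_w\in\mathcal V(m(r))$. Equation \eqref{frozen} says precisely that $(y-z_w,u,F_w)$ is admissible for $V_w$, where
\[
F_w(s)=\int\tilde z_w(s')\,\nu_{\tilde w}(s,\mathrm ds').
\]
The map $\Phi$ is affine in $u$, and it is continuous in $(w,u)$. Indeed, let $(w_n,u_n)\to(w,u)$ and $y_n=\Phi(w_n,u_n)$. Then $y_n-y=\K*V_{w_n}(y_n-y)+e_n$, where $\|e_n\|_\infty\to0$ by (H1)(iii) and dominated convergence. Gronwall's inequality gives $y_n\to y$.

\smallskip\noindent\textbf{Step (2):} \emph{There is $r$ such that each $w\in\mathcal E_r$ admits a control $u_w$ with $\|u_w\|_\infty\le r$ and}
\begin{equation}\label{good}
\|\Phi(w,u_w)\|_\infty<r,\qquad\|\Phi(w,u_w)(b)-\zeta\|<\varepsilon .
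\end{equation}
Consider the first case, where $m\le L$. By Gronwall's inequality and Lemma \ref{cpt}, the functions $\Phi(w,0)$ lie in a compact set independent of $r$. Apply Theorem \ref{linA} to the targets $\zeta-\Phi(w,0)(b)$. The resulting bounds do not depend on $r$, so every large $r$ works.

In the second case, take arbitrarily large $r$ with $m(r)\le c_*\log^2r$, and put $\Lambda=(\log r/(2C_2))^2$. Then $m(r)\le\Lambda/C_1$ and $e^{C_2\sqrt\Lambda}=\sqrt r$. Let $\mathcal Y$ be a compact absolutely convex set, independent of $r$, that contains $\zeta$, the set $x((-\infty,a])$, and the values of all the $z_w$. Then $F_w$ takes values in $m(r)\mathcal Y$, and $\zeta-z_w(b)\in2\mathcal Y$. Apply Theorem \ref{linB} with the source $F_w$ and the target $\zeta-z_w(b)$. The number $N$ is bounded independently of $w$ and $r$, and we obtain
\[
\|\Phi(w,u_w)\|_\infty+\|u_w\|_\infty\le C\sqrt r,\qquad
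\|\Phi(w,u_w)(b)-\zeta\|\le C\sup_{y\in\mathcal Y}\|(\Id-P_\Lambda)y\|+\frac C\Lambda,
\]
with $C$ independent of $w$ and $r$. Since $P_\Lambda\to\Id$ uniformly on $\mathcal Y$, the claim follows for large $r$.

\smallskip\noindent\textbf{Step (3):} \emph{The fixed point.} We use the standard selection argument of \cite{Mi}. By continuity, the control $u_w$ satisfies \eqref{good} for all first arguments in an open neighbourhood $O_w$ of $w$ in $\mathcal E_r$. Let $(\pi_i)$ be a locally finite partition of unity on the metric space $\mathcal E_r$, with $\pi_i$ supported in $O_{w_i}$. Put $u(w)=\sum_i\pi_i(w)u_{w_i}$. This map is continuous and bounded by $r$. As $\Phi(w,\cdot)$ is affine, $u(w)$ satisfies \eqref{good}.

Thus $w\mapsto\Phi(w,u(w))$ maps $\mathcal E_r$ continuously into itself. Its range is relatively compact by Lemma \ref{cpt}, so Schauder's theorem gives a fixed point $w$. By \eqref{form} and \eqref{frozen}, $\tilde w$ is a mild solution up to time $b$, and $\|w(b)-\zeta\|<\varepsilon$.
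\end{proof}

\begin{proof}[Proof of Theorems \ref{thmA} and \ref{thmB}]
Divide each $[s_j,\tau_{j+1}]$ into finitely many intervals of length at most $\sigma$, and proceed from left to right. On each of them apply Lemma \ref{step}, with $\zeta=x_T$ on the last one. On $(\tau_j,s_j]$ put $u=0$ and $x=h_j(\cdot,x(\tau_j))$. This proves both controllability assertions.

For the converse in Theorem \ref{thmA}, let $x$ be any mild solution and put $D(t)=\sup_{s\le t}\dist(x(s),\mathbb Y)$. The distance to $\mathbb Y$ is a seminorm, so (H1) gives
\[
\dist(\mathcal F[x](t),\mathbb Y)\le D(t)\sup m+\phi(t)\sup\Theta .
\]
From \eqref{mild} and \eqref{inv} we deduce that $D(t)\le C+C\int_0^tD(s)\dd s$, with $C$ independent of the control. Hence all reachable states lie within a fixed distance of $\mathbb Y$. They can be dense only if $\mathbb Y=\X$.
\end{proof}

\begin{rem}
The proof gives bounded controls, and it allows targets at finitely many times in $\bigcup_j(s_j,\tau_{j+1}]$ to be approached simultaneously. It also applies to $\alpha=1$, with $\K(t)=\mathcal C(t)=e^{t\A}$ and no velocity data. The only change is in Lemma \ref{cpt}. There one first cuts off $\K$ on $(0,\varepsilon)$, which changes $\K*F$ by at most $C\sup_t\int_{(t-\varepsilon)_+}^t\phi$. In particular, Theorem \ref{linA} covers heat equations with an arbitrary bounded measurable memory kernel $b(t,s)$ in the zeroth order term.
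\end{rem}

\section{Optimality of the growth condition}\label{opt}

Let $\Omega\subset\mathbb R^d$ be a smooth bounded domain and let $\omega\subset\Omega$ be open and nonempty. Let $\X=\UU=\mathrm L^2(\Omega;\mathbb R)$, let $\A$ be the Dirichlet Laplacian, and let $\BB u=\mathbf 1_\omega u$. Then (R2) holds. The heat equation is null controllable from $\omega$ in time $t$, with a control of $\mathrm L^2$ norm at most $e^{C(1+1/t)}$ times the norm of the initial state (\cite{FI,LR}; see \cite{FZ1} for the cost). This gives (H3). Expansion in eigenfunctions shows that, for $H=\A-\Lambda$ with $\Lambda\ge0$,
\begin{equation}\label{weak}
x=\K_H*F\iff\langle x,\varphi\rangle=I^\alpha\big(\langle x,H\varphi\rangle+\langle F,\varphi\rangle\big)\ \text{ for all }\varphi\in\mathrm D(\A).
\end{equation}

Consider the following system, without impulses and with zero initial data:
\begin{equation}\label{cex}
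{}^C\mathrm D^\alpha_{0,t}x=\A x-a(t)x+\mathbf 1_\omega u,\qquad a(t)=c\log^2\Big(e+\int_0^t\|x(s)\|\dd s\Big),\quad c>0.
\end{equation}
It satisfies (H1) with $m(r)=c\log^2(e+Tr)$. By Theorem \ref{thmB}, it is approximately controllable when $c<c_*$.

\begin{theorem}\label{thmC}
Suppose that $\Omega\setminus\overline\omega\neq\emptyset$. For every $c>0$ and every control, \eqref{cex} has a unique mild solution on $J$. There are $c^*>0$ and a nonzero $\varphi_0\in\X$, both independent of $T$, such that $\sup_u|\langle x(T),\varphi_0\rangle|<\infty$ whenever $c\ge c^*$. For such $c$, the system is not approximately controllable in any time.
\end{theorem}

In place of a comparison principle we use the following energy estimate.

\begin{lem}\label{en}
Let $a\in\mathrm C^1(J)$ be positive and nondecreasing, let $F\in\mathrm L^2(J;\mathbb R)$, and let $y\in\mathrm C(J;\mathbb R)$ solve $y=I^\alpha(F-ay)$. Then $y(t)^2\le e^{2t}\int_0^tF^2/a\dd s$.
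\end{lem}
\begin{proof}
Put $G=F-ay$, $\beta=\alpha-1$ and $\mathrm d\pi_\beta=\pi^{-1}\sin(\pi\beta)\lambda^{-\beta}\dd\lambda$ on $(0,\infty)$. Then $y'=I^\beta G=\int w_\lambda\dd\pi_\beta$, where $w_\lambda'+\lambda w_\lambda=G$ and $w_\lambda(0)=0$. The weight $\varpi(s)=e^{-2s}/a(s)$ satisfies $\varpi'\le-2\varpi$. Integration by parts therefore gives
\[
\int_0^t\varpi Gw_\lambda\ge(1+\lambda)\int_0^t\varpi w_\lambda^2 .
\]
Since $\int(1+\lambda)^{-1}\dd\pi_\beta=1$, the Cauchy--Schwarz inequality gives $(y')^2\le\int(1+\lambda)w_\lambda^2\dd\pi_\beta$. Hence $\int_0^t\varpi Gy'\ge\int_0^t\varpi(y')^2$, and
\[
\tfrac12e^{-2t}y(t)^2\le\int_0^te^{-2s}yy'=\int_0^t\varpi(F-G)y'\le\int_0^t\varpi\big(Fy'-(y')^2\big)\le\tfrac14\int_0^t\varpi F^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}]
The nonlinearity is Lipschitz on bounded sets of trajectories. Hence there is a unique local solution, which continues as long as it stays bounded. Let $\lambda_k>0$ be the eigenvalues of $-\A$. Apply Lemma \ref{en} to the $k$th Fourier coefficient of $x$, with $a+\lambda_k$ in place of $a$, and sum over $k$. This gives $\|x(t)\|^2\le c^{-1}e^{2T}\|u\|_{\mathrm L^2}^2$, so the solution is global.

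After a translation, we may assume that the ball $B_{4\rho}$ centred at $0$ lies in $\Omega\setminus\overline\omega$. Put $\vartheta=\frac14\cos(\theta_0/2)$ and $c^*=(\vartheta\rho)^{-2}$, and let $c\ge c^*$. The constants below do not depend on $u$.

\smallskip\noindent\textbf{Step (1):} \emph{A weighted resolvent estimate.} Following Agmon \cite{Ag}, for $\Lambda>0$ we set
\[
\Psi(\xi)=\vartheta\sqrt\Lambda\,\min\{(|\xi|-\rho)_+,\rho\},\qquad|y|_\Lambda=\|e^{-\Psi}y\| .
\]
This norm is nonincreasing in $\Lambda$. Let $(\mu+\Lambda-\A)y=F$, with $\mu=0$ or $|\arg\mu|\le\theta_0$. Put $y_1=e^{-\Psi}y$ and $q=\Lambda\|y_1\|^2+\|\nabla y_1\|^2$. Testing with $e^{-2\Psi}\bar y$, we obtain
\[
\big|\mu\|y_1\|^2+q\big|\le|F|_\Lambda\|y_1\|+2\vartheta\sqrt\Lambda\|y_1\|\|\nabla y_1\|+\vartheta^2\Lambda\|y_1\|^2\le|F|_\Lambda\|y_1\|+2\vartheta q .
\]
The left-hand side is at least $4\vartheta(|\mu|\|y_1\|^2+q)$. Hence $2\vartheta(|\mu|+\Lambda)|y|_\Lambda\le|F|_\Lambda$. By \eqref{Kb} and Lemma \ref{L1}, the corresponding operator norms satisfy
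\begin{equation}\label{wk}
|\K_{\A-\Lambda}(t)|_\Lambda\le C_3t^{\alpha-1},\qquad\int_0^\infty|\K_{\A-\Lambda}(t)|_\Lambda\dd t\le C_3/\Lambda,
\end{equation}
with $C_3$ independent of $\Lambda$.

\smallskip\noindent\textbf{Step (2):} \emph{A bound by a power of $a$.} Fix a nonzero, nonnegative $\varphi\in\mathrm C_c^\infty(B_\rho)$, and put $X(t,\xi)=\langle x(t),\varphi(\cdot-\xi)\rangle$ for $\xi\in B_{3\rho}$. By \eqref{weak}, $X=I^\alpha(\Delta X-aX)$ on $B_{3\rho}$. Let $Z=\chi_0X$, where $\chi_0\in\mathrm C_c^\infty(B_{3\rho})$ equals $1$ on $B_{2\rho}$. Then
\[
Z=I^\alpha(\A Z-aZ+S),\qquad S=-2\nabla\chi_0\cdot\nabla X-X\Delta\chi_0 .
\]
The function $S(s)$ vanishes on $B_{2\rho}$, and $\|S(s)\|\le C\|x(s)\|$.

Fix $t$ and take $\Lambda=a(t)$. By \eqref{weak}, $Z=\K_{\A-\Lambda}*(S+(\Lambda-a)Z)$. Put $Y(s)=|Z(s)|_{a(s)}$. Since $a$ is nondecreasing, $|Z(s)|_\Lambda\le Y(s)$ for $s\le t$. Thus \eqref{wk} yields
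\[
Y(t)\le Ce^{-\vartheta\rho\sqrt{a(t)}}\int_0^t\|x(s)\|\dd s+C_3\sup_{s\le t}\Big(1-\frac{a(s)}{a(t)}\Big)Y(s).
\]
The first term is at most $C$, because $\vartheta\rho\sqrt c\ge1$. Fix an integer $n\ge2C_3$ and let $Y_*=\max_JY/a^n$. As $(1-s)s^n\le1/n$ on $[0,1]$, we get $Y(t)\le C+\frac12Y_*a(t)^n$. Since $a\ge c$, this gives $Y_*\le2Cc^{-n}$. In particular,
\begin{equation}\label{pol}
\|X(t)\|_{\mathrm L^2(B_\rho)}\le Ca(t)^n .
\end{equation}

\smallskip\noindent\textbf{Step (3):} \emph{Removal of the power.} The functions $X_k(t)=\int X(t,\xi)\Delta^k\varphi(\xi)\dd\xi$ satisfy $X_k=I^\alpha(X_{k+1}-aX_k)$. By \eqref{pol}, the estimate $X_k^2\le Ca^k$ holds for $k=2n$. If it holds for $k+1$, where $k\ge0$, then Lemma \ref{en} gives
\[
X_k(t)^2\le C\int_0^ta(s)^k\dd s\le Ca(t)^k .
\]
By descending induction, $|X_0(T)|\le C$. Finally, $X_0(T)=\langle x(T),\varphi_0\rangle$, where $\varphi_0\ne0$ is the spatial convolution of $\varphi$ with itself.
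\end{proof}

\begin{rem}
Some structure is needed even for linear growth. Take $\varphi\in\mathrm C_c^\infty(\Omega\setminus\overline\omega)$ with $\|\varphi\|=1$, no impulses, and $\mathcal F[x](t)=-\langle x(t),\Delta\varphi\rangle\varphi$. By \eqref{weak}, $\langle x(T),\varphi\rangle$ does not depend on the control. So (H1) cannot be replaced by a global Lipschitz condition.
\end{rem}

\section{Application}\label{app}

\begin{Ex}\label{ex1}
Let $\Omega$ be a smooth bounded domain and let $\omega\subset\Omega$ be any nonempty open set. On the intervals $(s_j,\tau_{j+1}]$, consider
\begin{equation}\label{pde}
\begin{aligned}
\partial_t^\alpha v(t,\xi)={}&\Delta v(t,\xi)+\mathbf 1_\omega u(t,\xi)+a_1(\|v(t)\|)\,v\big(t-\beta_1(\|v(t)\|),\xi\big)\\
&+a_2(\|v(t)\|)\int_{-\infty}^tb(t-s)\,v\big(s-\beta_2(\|v(t)\|),\xi\big)\dd s,
\end{aligned}
\end{equation}
with Dirichlet conditions and impulses satisfying (H2). Here $b\in\mathrm L^1(0,\infty)$ is real, and $a_i:[0,\infty)\to\mathbb R$ and $\beta_i:[0,\infty)\to[0,\infty)$ are continuous. The history is continuous, with relatively compact range in $\mathrm L^2(\Omega)$. If impulses are present, we take $\beta_1$ constant.

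With $a_i,\beta_i$ evaluated at $\|x(t)\|$, the measure in \eqref{form} is
\[
\nu_x(t,\mathrm ds)=a_1\,\delta_{t-\beta_1}(\mathrm ds)+a_2\,b(t-\beta_2-s)\mathbf 1_{\{s<t-\beta_2\}}\dd s .
\]
Thus $m(r)=\max_{[0,r]}(|a_1|+\|b\|_{\mathrm L^1}|a_2|)$. The first part of the measure satisfies (H1)(iii) because either $\beta_1$ is constant or all trajectories are continuous. The second part satisfies it because translations are continuous in $\mathrm L^1$. By Theorem \ref{thmB}, system \eqref{pde} is approximately controllable whenever
\[
|a_1(r)|+|a_2(r)|=o(\log^2r)\quad\text{as }r\to\infty .
\]

This includes equations that blow up. Take no impulses, $a_2=\beta_1=0$, and $a_1(r)=\log^q(e+r)$ with $\alpha<q<2$. Let $e_1$ be the first normalized eigenfunction, and let $\psi(0)=y_0e_1$, $\eta=0$ and $u=0$. The solution is $y(t)e_1$, where $y=y_0+I^\alpha\big((a_1(y)-\lambda_1)y\big)$. If $y_0$ is large, then $y$ is increasing and
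\[
y(t+\tau)\ge\frac{\tau^\alpha}{2\Gamma(\alpha+1)}\,y(t)\log^qy(t).
\]
So $y$ passes from $2^ky_0$ to $2^{k+1}y_0$ in time at most $C(k+\log y_0)^{-q/\alpha}$. These times have a finite sum, which is less than $T$ for large $y_0$. Nevertheless, a control supported in $\omega$ makes the solution exist on $J$ and end near any prescribed state.
\end{Ex}

\begin{Ex}
We return to the example of \cite{AMD}. There $\X=\mathrm L^q(0,\pi)$ with $2\le q<\infty$, $\UU=\mathrm L^2(0,\pi)$, and $\A=\partial_\xi^2$ with Dirichlet conditions, so that (R2) holds by d'Alembert's formula. The nonlinearity is \eqref{model}. Suppose that $b\in\mathrm L^1(0,\infty)$, that $\beta\ge0$ is continuous, and that the history is Borel measurable with relatively compact range. As in Example \ref{ex1}, (H1) holds with $m=\|b\|_{\mathrm L^1}$.

The control operator suggested in \cite{AMD} is $(\BB u)(\xi)=\int_0^\pi e^{\xi+\zeta}u(\zeta)\dd\zeta$. It has rank one, so it is not injective, but it does satisfy (H0). Indeed, if $x^*$ annihilates $\mathbb Y$, then the meromorphic function $\mu\mapsto\langle\R(\mu)e^{\xi},x^*\rangle$ vanishes identically. Its residue at $-n^2$ is
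\[
\frac2\pi\,\frac{n\,(1-(-1)^ne^\pi)}{1+n^2}\,\langle\sin n\xi,x^*\rangle .
\]
Hence all sine coefficients of $x^*$ vanish, and $x^*=0$. By Theorem \ref{thmA}, the system is approximately controllable by what is in effect one scalar control. No smallness of $b$ or $T$ is required.
\end{Ex}

\section{Conclusions}
Under (R1), (H1) and (H2), a state-dependent delay of scalar type with linear growth cannot destroy approximate controllability. Under (R2) and (H3), the admissible growth extends to $c\,r\log^2r$ with $c$ small. The exponent $2$ is optimal for every $\alpha\in(1,2)$, although blow-up already occurs for every exponent above $\alpha$. We have not determined the critical constant between $c_*$ and $c^*$. Our results concern the state $x(T)$ and not the velocity. If mild solutions are not unique, they assert that one solution corresponding to the control approaches the target.

\end{document}
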